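# Global minimization of rational functions under Archimedean constraints: a short proof of SOS convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the theorem of Nie, Demmel and Gu on sum of squares relaxations for minimizing a rational function. The relaxations converge if the constraints generate an Archimedean quadratic module, the minimum is finite, and the denominator is nonnegative and has no zero in common with the numerator on the feasible set. First, we prove strong duality and attainment for every feasible relaxation when the feasible set has an interior point. Second, we prove Putinar's Positivstellensatz, on which convergence rests, by applying one polynomial identity $n+1$ times, where $n$ is the number of variables. This uses neither Zorn's lemma, nor functional analysis, nor Pólya's theorem. Third, we deduce the theorem and correct the normalization in its description of dual solutions.

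**Keywords** Rational function · Global minimization · Sum of squares (SOS) · Quadratic module · Putinar's Positivstellensatz

## 1 Introduction

Let $f,g,h_1,\dots,h_m$ be real polynomials in $x=(x_1,\dots,x_n)$, with all $h_i$ nonzero. We study the problem

$$r^*=\inf_{x\in\mathbb R^n}\quad r(x):=\frac{f(x)}{g(x)} \tag{1.1}$$
$$\text{s.t.}\quad h_1(x)\ge0,\ \dots,\ h_m(x)\ge0. \tag{1.2}$$

Its feasible set is denoted by $S$. As in [10], we always assume that $g\ge0$ on $S$ and that $g$ does not vanish identically on $S$, so $r^*<+\infty$. Where $g=0$ and $f\ne0$, the value of $r$ is $+\infty$ or $-\infty$ according to the sign of $f$ (see Example 4.4). Common zeros of $f$ and $g$ are left out of the infimum. Thus, for every real $\gamma$,

$$\gamma\le r^*\iff f-\gamma g\ge0\ \text{ on } S. \tag{1.3}$$

Replacing nonnegativity in (1.3) by a sum of squares (SOS) certificate of bounded degree gives a semidefinite program. Lasserre [7] introduced this hierarchy for $g=1$, and Jibetean and de Klerk [6] studied it for rational functions. The main theorem of Nie, Demmel and Gu [10, Theorem 4.5] says that the resulting bounds converge to $r^*$, provided that the constraints are Archimedean, $r^*$ is finite, and $f,g$ have no common zero on $S$. It also describes the dual problems. The difficulty of its proof lies in a citation of Putinar's Positivstellensatz [12]. A simpler proof must therefore simplify the proof of that result.

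Several proofs of Putinar's theorem are known. The original one uses separation in an infinite-dimensional space and the spectral theorem. Jacobi [5] gave an algebraic proof. Burgdorf, Scheiderer and Schweighofer [4] use pure states and the Krein–Milman theorem. Schweighofer [15], Averkov [1] and Schulze [14] combine Pólya's theorem with an approximation argument that removes the constraints. Recent work [3,16] concerns sharp degree bounds, which we do not pursue.

The simplest proof known to us, and the closest to ours, is Marshall's [9, Chap. 5]; see also [8, Sect. 3.7]. For a polynomial $p>0$ on $S$, it has two stages.

- Zorn's lemma supplies a maximal proper quadratic module $P$. One shows that $P\cap-P$ is an ideal, that $P\cup-P$ is the whole ring, and that every polynomial is congruent to a real number modulo $P\cap -P$. This yields a certificate for $sp-1$ with an SOS multiplier $s$.
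- A descent, of a kind going back to Wörmann (see [2]), removes the multiplier $s$.

Our observation is that the first stage can be dropped. A variant of the identity used in the descent works for an arbitrary multiplier, SOS or not. It then shows that a polynomial can be set equal to its best certified lower bound without making the constraints algebraically inconsistent. Doing this for $p,x_1,\dots,x_n$ in turn produces a point of $S$ at which $p$ equals that bound, and the theorem follows. We have not found this argument in the literature. The identity is adapted from Marshall's, and Remark 3.4 compares the two.

The notation is as follows. $\mathbb R[X]$ is the polynomial ring, and $\mathbb R[X]_k$ is its subspace of polynomials of degree at most $k$. The vector of all monomials of degree at most $k$ is $v_k(x)$. The ideal generated by $a_1,\dots,a_k$ is $\langle a_1,\dots,a_k\rangle$. We write $W\succeq0$ if $W$ is symmetric positive semidefinite, and we put $h_0=1$ and $d_i=\lceil\deg(h_i)/2\rceil$.

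Section 2 treats a single relaxation and its dual. Section 3 contains the new argument and can be read on its own. Section 4 deduces the main theorem, and Sect. 5 concludes.

## 2 SOS relaxation

In this section we fix an integer $N$ such that $f$, $g$ and all $h_i$ have degree at most $2N$. The set $S$ need not be compact. Let

$$Q_N=\Big\{\sum_{i=0}^m\sigma_ih_i:\ \sigma_i\text{ is SOS},\ \deg(\sigma_ih_i)\le2N\Big\}.$$

The SOS relaxation of order $N$ is

$$r_N^*:=\sup\ \gamma\quad\text{s.t.}\quad f-\gamma g\in Q_N. \tag{2.1}$$

By (1.3), $r_N^*\le r^*$. The dual problem, over linear functionals $L$ on $\mathbb R[X]_{2N}$, is

$$\hat r_N^*:=\inf\ L(f)\quad\text{s.t.}\quad L(g)=1,\quad L\ge0\text{ on }Q_N. \tag{2.2}$$

We identify $L$ with the vector $y=(L(x^\alpha))_{|\alpha|\le 2N}$. The quadratic form $q\mapsto L(q^2h_i)$ on $\mathbb R[X]_{N-d_i}$ has as its matrix the localizing matrix $M_{N-d_i}(h_i*y)$, so (2.2) is the moment problem (4.6)–(4.9) of [10]. If $\gamma$ and $L$ are feasible, then $L(f)-\gamma=L(f-\gamma g)\ge0$. Hence $r_N^*\le\hat r_N^*$.

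The next theorem follows from the standard fact that $Q_N$ is closed when $S$ has an interior point; compare [11,15]. We include the argument.

**Theorem 2.1** *Suppose that (2.1) is feasible.*

(i) *If $S$ has nonempty interior, then $f-r_N^*g\in Q_N$ and $r_N^*=\hat r_N^*$.*

(ii) *If $r_N^*=r^*$ and $u^{(1)},\dots,u^{(t)}$ are global minimizers of $r$ on $S$, then every vector*

$$y=\sum_{j=1}^t\theta_jv_{2N}(u^{(j)}),\qquad\theta_j\ge0,\quad\sum_{j=1}^t\theta_jg(u^{(j)})=1, \tag{2.3}$$

*is optimal for (2.2).*

*Proof* (i) The cone $Q_N$ is the image of the closed cone $K=\{(W_0,\dots,W_m):W_i\succeq0\}$ under the linear map

$$\Phi(W)=\sum_{i=0}^m h_i\,v_{N-d_i}^TW_i\,v_{N-d_i}.$$

Suppose $W\in K$ and $\Phi(W)=0$. The summands are nonnegative on $S$, so each vanishes on $S$. Since $S$ has an interior point, each is the zero polynomial. As $h_i\ne0$ and $W_i\succeq0$, this forces $W=0$. By compactness of the unit sphere in $K$, there is $\delta>0$ with $\|\Phi(W)\|\ge\delta\|W\|$ on $K$. A convergent sequence in $Q_N$ thus has bounded preimages in $K$, and so $Q_N$ is closed. Since $r_N^*$ is finite, $f-r_N^*g\in Q_N$.

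Now let $\gamma>r_N^*$. The point $f-\gamma g$ lies outside the closed convex cone $Q_N$ in the finite-dimensional space $\mathbb R[X]_{2N}$. Hence some $L$ is nonnegative on $Q_N$ and has $L(f-\gamma g)<0$. Then

$$(\gamma-r_N^*)L(g)=L(f-r_N^*g)-L(f-\gamma g)>0,$$

so we may scale $L$ to have $L(g)=1$. It is now feasible for (2.2), and $L(f)<\gamma$. Therefore $\hat r_N^*\le r_N^*$.

(ii) The vector (2.3) corresponds to $L(q)=\sum_j\theta_jq(u^{(j)})$, which is feasible. Since $f(u^{(j)})=r^*g(u^{(j)})$, we get $L(f)=r^*=r_N^*\le\hat r_N^*$. □

## 3 Archimedean quadratic modules

A *quadratic module* is a set $Q\subseteq\mathbb R[X]$ with $1\in Q$, $Q+Q\subseteq Q$, and $q^2Q\subseteq Q$ for all $q\in\mathbb R[X]$. It is *proper* if $-1\notin Q$, or equivalently if it contains no negative constant. It is *Archimedean* if $R-\|x\|_2^2\in Q$ for some $R>0$. Adding an ideal to an Archimedean quadratic module gives another one. We put

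$$S(Q)=\{u\in\mathbb R^n:q(u)\ge0\text{ for all }q\in Q\}.$$

The first lemma and its proof are standard [9].

**Lemma 3.1** *Let $Q$ be an Archimedean quadratic module. For every $a\in\mathbb R[X]$ there is $c>0$ with $c\pm a\in Q$.*

*Proof* The polynomials $a$ with this property form a vector space $B$ containing the constants. It contains each $x_i$, because

$$R+1\pm2x_i=(R-\|x\|_2^2)+(1\pm x_i)^2+\sum_{j\ne i}x_j^2.$$

If $c\pm a\in Q$ with $c>0$, then $c^2+a^2\in Q$ and

$$2c(c^2-a^2)=(c+a)^2(c-a)+(c-a)^2(c+a)\in Q.$$

So $B$ is closed under squaring. By $4ab=(a+b)^2-(a-b)^2$ it is closed under products, and hence $B=\mathbb R[X]$. □

The second lemma is the main step.

**Lemma 3.2** *Let $Q$ be a proper Archimedean quadratic module and let $a\in\mathbb R[X]$. Then $\lambda:=\sup\{\gamma\in\mathbb R:a-\gamma\in Q\}$ is finite, and $Q+\langle a-\lambda\rangle$ is proper.*

*Proof* Choose $k$ with $k\pm a\in Q$. Then $\lambda\ge-k$. If $a-\gamma\in Q$, then $k-\gamma\in Q$, so $\gamma\le k$. Thus $\lambda$ is finite. Replacing $a$ by $a-\lambda$, we may assume that $\lambda=0$. In particular, $a+\varepsilon\in Q$ for every $\varepsilon>0$.

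Suppose that $-1\in Q+\langle a\rangle$, that is, $ab-1\in Q$ for some polynomial $b$. By Lemma 3.1, choose $c>0$ with $c-ab^2\in Q$, and then $d>0$ with $d-(c-b)^2\in Q$. For $\varepsilon>0$, all four terms on the right of the identity

$$c^2a-c+\varepsilon d=(c-b)^2(a+\varepsilon)+2c(ab-1)+(c-ab^2)+\varepsilon\big(d-(c-b)^2\big) \tag{3.1}$$

lie in $Q$. Taking $\varepsilon=c/(2d)$ and dividing by $c^2$ gives $a-\frac1{2c}\in Q$. This contradicts $\lambda=0$. □

**Theorem 3.3** (Putinar [12]) *Let $Q$ be an Archimedean quadratic module. If $p\in\mathbb R[X]$ is positive on $S(Q)$, then $p\in Q$.*

*Proof* If $-1\in Q$, then $Q=\mathbb R[X]$ by Lemma 3.1. Otherwise apply Lemma 3.2 to $p,x_1,\dots,x_n$ in turn, each time with the module produced by the previous step. We obtain $\lambda=\sup\{\gamma:p-\gamma\in Q\}$ and a point $u\in\mathbb R^n$ such that

$$Q'=Q+\langle p-\lambda,\ x_1-u_1,\ \dots,\ x_n-u_n\rangle$$

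is proper. Let $q\in Q'$. Since $q(u)-q\in\langle x_1-u_1,\dots,x_n-u_n\rangle$, the constant $q(u)$ lies in $Q'$, and so $q(u)\ge0$. Taking $q\in Q$ shows that $u\in S(Q)$. Taking $q=\lambda-p$ shows that $\lambda\ge p(u)>0$. Hence $p-\gamma\in Q$ for some $\gamma>0$, and $p\in Q$. □

**Remark 3.4** Marshall's descent [8,9] starts from $sp-1\in Q$, with $s$ SOS, and from $p+\rho\in Q$, with $\rho\ge0$. For a large constant $k$, it lowers $\rho$ by means of

$$k^2(p+\rho)-1=(k-s)^2(p+\rho)+2k(sp-1)+\rho s(2k-s)+(2k-1-s^2p).$$

The third term lies in $Q$ because $s$ is SOS, and the first stage of his proof is there to find such an $s$. In (3.1) the shift $\varepsilon$ is arbitrarily small, so Lemma 3.1 absorbs the corresponding term whatever the sign of $b$. We can therefore enlarge $Q$ by ideals, and $n+1$ such steps replace the maximal module. Defining a real value by a supremum, as we do for $\lambda$, is classical and also occurs in Marshall's proof. Enlarging by ideals $\langle a-\lambda\rangle$ with $a$ bounded is familiar from Schmüdgen's fibre theorem [13], which we do not use.

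## 4 Constrained minimization

We now return to (1.1)–(1.2). Let $Q=\bigcup_NQ_N$ be the quadratic module generated by $h_1,\dots,h_m$, so that $S(Q)=S$. That $Q$ is Archimedean is Assumption 4.1 of [10]. The following is Theorem 4.5 of [10], with the normalization in (iv) corrected as explained in Example 4.3.

**Theorem 4.1** *In the setting of Sect. 1, suppose that $Q$ is Archimedean, $r^*$ is finite, and $f$ and $g$ have no common zero on $S$. Then:*

(i) $\lim_{N\to\infty}r_N^*=r^*$.

(ii) *If $S$ has nonempty interior, then $r_N^*=\hat r_N^*$ for all large $N$.*

(iii) *If $S$ has nonempty interior, then for all large $N$ we have $r_N^*=r^*$ if and only if $f-r^*g\in Q_N$.*

(iv) *If $r_N^*=r^*$ and $u^{(1)},\dots,u^{(t)}$ are global minimizers on $S$, then every vector of the form (2.3) is optimal for (2.2).*

*Proof* (i) Let $\gamma<r^*$. By (1.3), both summands in

$$f-\gamma g=(f-r^*g)+(r^*-\gamma)g$$

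are nonnegative on $S$. They vanish together only at a common zero of $f$ and $g$, so $f-\gamma g>0$ on $S$. By Theorem 3.3, $f-\gamma g\in Q_N$ for all large $N$, and for these $N$ we have $\gamma\le r_N^*\le r^*$.

(ii)–(iii) By (i), problem (2.1) is feasible for all large $N$. Theorem 2.1(i) then gives (ii) and the "only if" part of (iii). The "if" part follows from $r_N^*\le r^*$.

(iv) This is Theorem 2.1(ii). □

**Remark 4.2** The two theorems of [10] on unconstrained minimization are special cases, with the same correction to the dual solutions. Theorem 2.1 of [10] is our Theorem 2.1 with $m=0$. Theorem 2.6 of [10] is our Theorem 4.1 with the single constraint $h_1=\rho^2-\|x-z\|_2^2$, where $\rho>0$. Here $Q$ is Archimedean because

$$2\rho^2+2\|z\|_2^2-\|x\|_2^2=2h_1+\|x-2z\|_2^2.$$

**Example 4.3** In [10], the weights in (iv) are required to satisfy $\sum_j\theta_j=1$. This cannot be kept. Take $n=1$, $f=x^2$, $g=2$ and $h_1=1-x^2$. Then $r_1^*=r^*=0$ and the minimizer is $0$, but $y=v_2(0)$ has $L(g)=2$ and is infeasible. In general $g>0$ at every minimizer, so each vector listed in [10] has exactly one positive multiple of the form (2.3). The two normalizations agree when $g=1$.

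**Example 4.4** The proofs in [10] use the forward implication of (1.3), and our convention on the poles of $r$ makes this explicit. It costs no generality. If $g(u)=0$ and $f(u)<0$ at some $u\in S$, then $f-\gamma g$ is negative at $u$ for every $\gamma$, so every relaxation is infeasible. Such points cannot simply be ignored. Take $n=1$ and

$$f=-1,\qquad g=x^2,\qquad h_1=x^2(x-1)(2-x),\qquad h_2=4-x^2.$$

Then $S=\{0\}\cup[1,2]$. The minimum of $r$ over $[1,2]$ is $-1$, while $r_N^*=r^*=-\infty$ for all $N$.

## 5 Conclusions and future work

We have proved the main theorem of [10] under its original hypotheses, with the weights of the dual solutions corrected. Convergence, including Putinar's theorem, uses only polynomial identities and the least upper bound property of $\mathbb R$. The duality statements use, in addition, compactness and separation in finite dimensions.

Two questions are not addressed here. The proof gives no rate of convergence, since Lemma 3.2 does not control the degree of the certificate for $a+\varepsilon$. We have also not reproved the separate result [10, Theorem 4.8], which allows finitely many common zeros of $f$ and $g$ in two variables under further geometric conditions. It would be interesting to know whether a similarly short argument exists in that setting.
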